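# A Short Convergence Proof for the Projected Partitioned PSB Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained convergence proof for the projected partitioned PSB method of Cao and Yao. The objective is uniformly convex with Lipschitz continuous element Hessians, each initial element matrix acts only on the variables of its element, and the quasi-Newton systems are assumed solvable. We bound the errors in the Newton equation by the length of the path of iterates, and that length by the errors. Together the two bounds show that the errors are square summable, and global convergence follows for both the Armijo and the Wolfe line search. For the Armijo search with parameter below 1/2 we also obtain unit steps and superlinear convergence. This requires that an inverted quotient in the printed initial step length be corrected, and that the PSB direction be orthogonal to the gradient only finitely often. Quadratic examples show that superlinear convergence can fail if either requirement is dropped.

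*Keywords:* partially separable optimization, partitioned PSB update, projected direction, global convergence, superlinear convergence

*2010 MSC:* 49M15, 65K10, 90C06

## 1. Introduction

This paper concerns the partially separable problem

$$\min_{x\in\mathbb R^n} f(x)=\sum_{i=1}^m f_i(x), \tag{1.1}$$

in which every $f_i\in C^2(\mathbb R^n)$ involves only a few variables. We write $g=\nabla f$, $G=\nabla^2f$ and $G^{(i)}=\nabla^2f_i$. For iterates $x_k$ we put $g_k=g(x_k)$, $G_k=G(x_k)$ and $s_k=x_{k+1}-x_k$. Vector norms are Euclidean, and $\|\cdot\|_F$ is the Frobenius norm.

The PSB update is due to Powell [1], and its local theory to Broyden, Dennis and Moré [2, 3]. It does not preserve positive definiteness, so a line search method based on it needs a safeguard. An, Li and Xiao [4] used a projection that always yields a descent direction. Other globalizations use a nonmonotone line search [5] or regularization with periodic restarts [6].

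Partitioned methods, introduced by Griewank and Toint [7], keep one matrix for each element $f_i$. For the BFGS update their global convergence was studied by Toint [8] and Griewank [9]. Cao and Yao [10] combined partitioning with the projection of [4]. Their main result, Theorems 3.1 and 3.2 of [10], is global and superlinear convergence on uniformly convex problems.

The argument in [10] has several stages, most of which are referred to [4]. The secant errors are first shown to vanish on average. A subsequence is extracted, and a separate convergence theorem for projected directions is applied. Further lemmas give $\sum\|x_k-x^*\|<\infty$. The update is then analysed a second time, to show that the whole sequence of errors tends to zero. This is the closest earlier proof that we know. Its averaging technique appears in Li and Fukushima's analysis of Broyden's method [11]; see also [12].

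We replace these stages by two inequalities. Let $\xi_k$ be the relative error of the PSB direction in the Newton equation. Over a range of indices $j\le k<N$, put $X=(\sum\xi_k^2)^{1/2}$ and $S=\sum\|s_k\|$. The update and the sufficient decrease condition give, respectively,

$$X\le e_j+CS,\qquad S\le C+C\eta_jX, \tag{1.2}$$

where $C$ is independent of $j$ and $N$, $e_j$ is independent of $N$, and $\eta_j\to0$. Fixing one large $j$ bounds both $X$ and $S$. Hence $\xi_k\to0$, and what remains is the usual analysis of a damped Newton method.

Several ingredients are known. The projection identity for the PSB update is classical [1, 2]. The first inequality in (1.2) is a bounded deterioration estimate, of the kind called a path-length bound in online learning [13]; see [14] for online learning in quasi-Newton methods. Telescoping $\sqrt{f(x_k)-f(x^*)}$ is Łojasiewicz's device, as used in [15]. The last step is the Dennis–Moré argument [3]. Our contribution is the second inequality in (1.2) and its use together with the first. All of these steps are proved below.

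We prove the global convergence theorem for the algorithm as printed in [10]. The superlinear theorem is false if read literally. We prove it under two conditions that the argument of [10] also needs: the initial trial step must correspond to the unit PSB step, and the update must not be skipped infinitely often.

Section 2 treats the update, and Section 3 proves the two convergence theorems. Section 4 gives the counterexamples, and Section 5 contains some closing comments.

## 2. The Partitioned PSB Update and an Error Estimate

For each $i$, let $P_i$ be an orthogonal projector with $G^{(i)}(x)P_i=G^{(i)}(x)$ for all $x$, for instance the projector onto the variables of $f_i$. The Hessian approximation is $B_k=\sum_iB_k^{(i)}$, where each $B_0^{(i)}$ is symmetric and

$$B_0^{(i)}P_i=B_0^{(i)}. \tag{2.1}$$

This is the usual convention for partitioned methods. It is implicit in inequalities (2.2) and (3.12) of [10].

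The update at $x_k$ uses a vector $\bar s_k$, which may differ from $s_k$. For each $i$ put

$$v=P_i\bar s_k,\qquad r=\nabla f_i(x_k+\bar s_k)-\nabla f_i(x_k)-B_k^{(i)}v .$$

If $v=0$, then $B_{k+1}^{(i)}=B_k^{(i)}$. Otherwise

$$B_{k+1}^{(i)}=B_k^{(i)}+\frac{rv^T+vr^T}{\|v\|^2}-\frac{r^Tv}{\|v\|^4}\,vv^T. \tag{2.2}$$

Both $v$ and $r$ lie in the range of $P_i$, so symmetry and (2.1) persist for all $k$. Define

$$e_k=\Big(m\sum_{i=1}^m\|B_k^{(i)}-G^{(i)}(x_k)\|_F^2\Big)^{1/2},\qquad \xi_k=\frac{\|(B_k-G_k)\bar s_k\|}{\|\bar s_k\|},$$

with $\xi_k=0$ if $\bar s_k=0$.

**Lemma 2.1.** *Let every $G^{(i)}$ be $L$-Lipschitz in the Frobenius norm on a convex set $\Omega$. Suppose that $x_k\in\Omega$, $x_k+\bar s_k\in\Omega$ and $\|\bar s_k\|\le\|s_k\|$ for all $k\ge j$. Then, for every $N>j$,*

$$\Big(\sum_{k=j}^{N-1}\xi_k^2\Big)^{1/2}\le e_j+2mL\sum_{k=j}^{N-1}\|s_k\|. \tag{2.3}$$

*Proof.* Fix $k\ge j$. Let $u_i=P_i\bar s_k/\|P_i\bar s_k\|$, with $u_i=0$ if $P_i\bar s_k=0$, and put

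$$Q_i=I-u_iu_i^T,\qquad E_i=B_k^{(i)}-G^{(i)}(x_k),\qquad A_i=\int_0^1G^{(i)}(x_k+t\bar s_k)\,dt .$$

Since $r=(A_i-B_k^{(i)})v$, the update can be written $B_{k+1}^{(i)}-A_i=Q_i(B_k^{(i)}-A_i)Q_i$. The matrices $A_i$ and $G^{(i)}(x_{k+1})$ are within $\frac12L\|s_k\|$ and $L\|s_k\|$ of $G^{(i)}(x_k)$, respectively. Therefore

$$\|B_{k+1}^{(i)}-G^{(i)}(x_{k+1})\|_F\le\|Q_iE_iQ_i\|_F+2L\|s_k\|.$$

Moreover,

$$\|Q_iE_iQ_i\|_F^2\le\|E_iQ_i\|_F^2=\|E_i\|_F^2-\|E_iu_i\|^2 .$$

From $(B_k-G_k)\bar s_k=\sum_iE_iP_i\bar s_k$ we get $\xi_k\le\sum_i\|E_iu_i\|$, and so $\xi_k^2\le m\sum_i\|E_iu_i\|^2$. The triangle inequality in $\mathbb R^m$ now gives

$$e_{k+1}\le(e_k^2-\xi_k^2)^{1/2}+2mL\|s_k\|. \tag{2.4}$$

Let $h_k=(e_k^2+\sum_{l=j}^{k-1}\xi_l^2)^{1/2}$. By (2.4) and the triangle inequality in $\mathbb R^2$, we have $h_{k+1}\le h_k+2mL\|s_k\|$. Summing from $h_j=e_j$ proves (2.3). $\square$

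## 3. Convergence of the Projected Partitioned PSB Method

We first recall the method. Its parameters are $\lambda,\beta^*,\tau>0$ and $\rho,\sigma_1\in(0,1)$, together with $\sigma_2\in(\sigma_1,1)$ for the Wolfe search.

**Algorithm 3.1** (Cao and Yao [10]).

**Step 0.** Choose $x_0$ and symmetric matrices $B_0^{(i)}$ satisfying (2.1). Set $k=0$.

**Step 1.** If $g_k=0$, stop. Otherwise find the PSB direction $p_k$ from $B_kp_k=-g_k$.

**Step 2.** If $g_k^Tp_k=0$, set $\lambda_k=0$. Otherwise set

$$q_k=\frac{\|g_k\|^2}{|g_k^Tp_k|},\qquad\lambda_k=\min\{\lambda k^{1/4},q_k\}.$$

Define

$$d_k=-g_k+\lambda_k\Big(I-\frac{g_kg_k^T}{\|g_k\|^2}\Big)p_k, \tag{3.1}$$

so that $g_k^Td_k=-\|g_k\|^2$.

**Step 3.** Set $x_{k+1}=x_k+\alpha_kd_k$, where $\alpha_k>0$ satisfies

$$f(x_k+\alpha_kd_k)\le f(x_k)-\sigma_1\alpha_k\|g_k\|^2. \tag{3.2}$$

The Wolfe search also requires $g_{k+1}^Td_k\ge-\sigma_2\|g_k\|^2$. The Armijo search takes the first of $\beta_k,\rho\beta_k,\rho^2\beta_k,\dots$ that satisfies (3.2), where

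$$\beta_k=\begin{cases}1,&g_k^Tp_k\ge0,\\ \max\{\beta^*\|g_k\|^\tau,\,1/q_k\},&g_k^Tp_k<0.\end{cases} \tag{3.3}$$

**Step 4.** Apply the update of Section 2 with $\bar s_k=\alpha_k\lambda_kp_k$. Increase $k$ by one and return to Step 1.

In [10], formula (3.3) is printed with $q_k$ in place of $1/q_k$. We call that version the *printed rule*. When $g_k^Tp_k<0$ and $\lambda_k=q_k$, (3.1) gives $d_k=q_kp_k$. Thus it is $1/q_k$ that produces the unit step claimed in [10].

As in [10], we study an infinite sequence generated by the algorithm. In particular, $g_k\neq0$ and the system in Step 1 has a solution for every $k$.

**Assumption 3.1.** Let $\Omega=\{x:f(x)\le f(x_0)\}$.

(a) Every $G^{(i)}$ is $L$-Lipschitz on $\Omega$ in the Frobenius norm.

(b) The function $f$ is uniformly convex on $\Omega$. That is, $\Omega$ is convex and $\mu I\preceq G(x)\preceq MI$ on $\Omega$ for some $M\ge\mu>0$.

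This is Assumption 3.1 of [10], with the convexity of $\Omega$ made explicit. It implies that $\Omega$ is compact, that $f$ has a unique minimizer $x^*$, and that for $x\in\Omega$,

$$\mu\|x-x^*\|\le\|g(x)\|\le M\|x-x^*\|,\qquad 2\mu\big(f(x)-f(x^*)\big)\le\|g(x)\|^2. \tag{3.4}$$

By (3.2), all iterates lie in $\Omega$. Assumption 3.1 is in force for the rest of this section.

**Lemma 3.1.** *We have $\sum_k\|s_k\|^2<\infty$ and $\Gamma:=\sum_k\alpha_k\|g_k\|<\infty$.*

*Proof.* Let $w_k=(f(x_k)-f(x^*))^{1/2}$. Uniform convexity gives $0\ge f(x_{k+1})-f(x_k)\ge g_k^Ts_k+\frac\mu2\|s_k\|^2$. Together with (3.2), this yields

$$\tfrac12\sigma_1\mu\|s_k\|^2\le\sigma_1\alpha_k\|g_k\|^2\le w_k^2-w_{k+1}^2 ,$$

which proves the first claim. By (3.4),

$$w_k^2-w_{k+1}^2\le2w_k(w_k-w_{k+1})\le\sqrt{2/\mu}\,\|g_k\|(w_k-w_{k+1}).$$

Hence $\sigma_1\alpha_k\|g_k\|\le\sqrt{2/\mu}\,(w_k-w_{k+1})$, which proves the second. $\square$

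If $\lambda_k>0$, then $\bar s_k$ is a positive multiple of $p_k$, and so $\|G_kp_k+g_k\|=\xi_k\|p_k\|$. Consequently,

$$-g_k^Tp_k\ge(\mu-\xi_k)\|p_k\|^2,\qquad\|g_k\|\le(M+\xi_k)\|p_k\|\qquad(\lambda_k>0). \tag{3.5}$$

The next lemma says that $d_k$ can be much longer than $g_k$ only when $\xi_k$ is large.

**Lemma 3.2.** *For every $k$, we have $\|\bar s_k\|\le\|s_k\|$ and*

$$\mu\|d_k\|\le M\|g_k\|+2\xi_k\|d_k\|. \tag{3.6}$$

*Proof.* If $\lambda_k=0$, then $\bar s_k=0$ and $d_k=-g_k$, so both claims hold. Let $\lambda_k>0$ and put $c=|g_k^Tp_k|/(\|g_k\|\|p_k\|)\le1$. Step 2 gives

$$c\lambda_k\|p_k\|\le\|g_k\|,\qquad\|d_k\|^2=\|g_k\|^2+(1-c^2)\lambda_k^2\|p_k\|^2 .$$

Substituting the inequality into the identity, once for each term, we obtain

$$\lambda_k\|p_k\|\le\|d_k\|,\qquad c\|d_k\|\le\|g_k\|.$$

The first of these gives $\|\bar s_k\|\le\|s_k\|$. By (3.5), $\mu-\xi_k\le c(M+\xi_k)$, so $\mu\le cM+2\xi_k$. Multiplying by $\|d_k\|$ gives (3.6). $\square$

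We now combine the estimates.

**Lemma 3.3.** *We have $\sum_k\|s_k\|<\infty$ and $\sum_k\xi_k^2<\infty$.*

*Proof.* By Lemma 3.1, $\eta_j=(\sum_{k\ge j}\|s_k\|^2)^{1/2}$ tends to zero. For $k\ge1$ the iterates lie in the compact set $\{f\le f(x_1)\}$, which is contained in the interior of $\Omega$. Also $\|\bar s_k\|\le\|s_k\|\to0$. We can therefore fix $j$ such that $8mL\eta_j\le\mu$ and $x_k+\bar s_k\in\Omega$ for all $k\ge j$.

For $N>j$, let $S=\sum_{k=j}^{N-1}\|s_k\|$ and $X=(\sum_{k=j}^{N-1}\xi_k^2)^{1/2}$. Multiply (3.6) by $\alpha_k$ and sum over $j\le k<N$. The Cauchy–Schwarz inequality and Lemma 2.1 give

$$\mu S\le M\Gamma+2\eta_jX\le M\Gamma+2\eta_j(e_j+2mLS)\le M\Gamma+2\eta_je_j+\tfrac12\mu S .$$

Thus $S$ is bounded independently of $N$. By (2.3), so is $X$. $\square$

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 3.1 with the Wolfe search, or with the Armijo search using either (3.3) or the printed rule. Then $x_k\to x^*$.*

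*Proof.* Since $\xi_k\to0$, inequality (3.6) gives $\|d_k\|\le(2M/\mu)\|g_k\|$ for large $k$. For the Wolfe search,

$$(1-\sigma_2)\|g_k\|^2\le(g_{k+1}-g_k)^Td_k\le M\alpha_k\|d_k\|^2 .$$

For the Armijo search, either $\alpha_k=\beta_k\ge\min\{1,\beta^*\|g_k\|^\tau\}$, or the trial $\alpha_k/\rho$ was rejected. In the latter case (3.2) holds with equality at some step length $t\in[\alpha_k,\alpha_k/\rho)$. Then $x_k+td_k\in\Omega$, and Taylor's formula gives

$$2(1-\sigma_1)\|g_k\|^2\le Mt\|d_k\|^2\le(M/\rho)\,\alpha_k\|d_k\|^2 .$$

In all cases there is a constant $a>0$ such that $\alpha_k\ge\min\{a,\beta^*\|g_k\|^\tau\}$ for large $k$. By Lemma 3.1, $\alpha_k\|g_k\|\to0$. Hence $g_k\to0$, and $x_k\to x^*$ by (3.4). $\square$

**Theorem 3.2.** *Let Assumption 3.1 hold, and let $\{x_k\}$ be generated by Algorithm 3.1 with the Armijo search, the rule (3.3) and $\sigma_1<1/2$. As $k\to\infty$ through the indices with $\lambda_k>0$, eventually $x_{k+1}=x_k+p_k$, and*

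$$\|x_{k+1}-x^*\|=o(\|x_k-x^*\|).$$

*In particular, if $g_k^Tp_k=0$ for only finitely many $k$, then the unit step is eventually always taken and $x_k\to x^*$ superlinearly.*

*Proof.* Let $k$ be large, with $\lambda_k>0$. Then $\xi_k\le\mu/2$, and (3.5) gives

$$-g_k^Tp_k\ge\tfrac\mu2\|p_k\|^2,\qquad\tfrac\mu2\|p_k\|\le\|g_k\|\le2M\|p_k\|.$$

Thus $q_k\le8M^2/\mu$. Since $\lambda k^{1/4}\to\infty$ and $g_k\to0$, we eventually have $\lambda_k=q_k$, $d_k=q_kp_k$ and $\beta_k=1/q_k$. The first trial point is therefore $x_k+p_k$.

We know that $x_k\to x^*$, $p_k\to0$ and $G_kp_k+g_k=o(\|p_k\|)$. Taylor's formula gives

$$f(x_k+p_k)-f(x_k)-\sigma_1g_k^Tp_k=\big(\tfrac12-\sigma_1\big)g_k^Tp_k+o(\|p_k\|^2).$$

The right side is negative for large $k$, so the first trial is accepted. Finally,

$$g_{k+1}=g_k+G_kp_k+o(\|p_k\|)=o(\|p_k\|)=o(\|g_k\|),$$

and (3.4) completes the proof. $\square$

**Remark 3.1.** A small change in Step 2 removes the proviso of Theorem 3.2: when $g_k^Tp_k=0$, take $\lambda_k=\lambda k^{1/4}$ instead of $0$. The lemmas and Theorem 3.1 use only $\lambda_k\ge0$ and $\lambda_k|g_k^Tp_k|\le\|g_k\|^2$, so their proofs are unchanged. Now $\lambda_k>0$ for all $k\ge1$, and the proof of Theorem 3.2 applies to the whole sequence.

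**Remark 3.2.** To avoid singular matrices, [10] suggests damping the update in the manner of [16]. The two correction terms in (2.2) are multiplied by $\theta_i$ and $\theta_i^2$, where $|\theta_i-1|\le\hat\theta<1$. Both theorems remain valid for this update. Indeed, in Lemma 2.1 take $Q_i=I-\theta_iu_iu_i^T$. This matrix has spectral norm at most one, and

$$\|E_iQ_i\|_F^2\le\|E_i\|_F^2-(1-\hat\theta^2)\|E_iu_i\|^2 .$$

The left side of (2.3) acquires the factor $(1-\hat\theta^2)^{1/2}$, which changes only the constants in Lemma 3.3.

## 4. Examples

The following problems satisfy Assumption 3.1. In each of them we use the Armijo search with any $\sigma_1<1/2$, and the convergence is only linear. The first two are counterexamples to the literal statement of [10, Theorem 3.2].

**Example 4.1 (the printed rule).** Let $n=m=1$, $f(x)=x^2/4$ and $B_0=1/2$. Choose $x_0\ne0$ with $\beta^*|x_0/2|^\tau\le1/2$. Then $B_k=1/2$, $p_k=-x_k$, $q_k=1/2$ and $d_k=-x_k/2$. The printed rule gives $\beta_k=1/2$. This trial decreases $f$ by $7x_k^2/64$, which exceeds the required $\sigma_1x_k^2/8$. Hence $x_{k+1}=\frac34x_k$ for all $k$, although $B_k$ is the exact Hessian.

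**Example 4.2 (orthogonal directions).** Let $n=2$, $m=1$, $P_1=I$ and

$$f(x)=\tfrac12x^T\operatorname{diag}\big(\tfrac12,\tfrac32\big)x,\qquad B_0=\operatorname{diag}(1,-1),\qquad x_0=(3,1)^T.$$

We claim that $B_k=B_0$ and $x_k=2^{-k}(3,(-1)^k)^T$ for all $k$. If this holds at step $k$, then $g_k=\frac32\,2^{-k}(1,(-1)^k)^T$ and $g_k^Tp_k=0$. So $\lambda_k=0$, the matrix is not updated, $d_k=-g_k$, and $\beta_k=1$ under either rule. The first trial decreases $f$ by $\frac12\|g_k\|^2$ and is accepted. This gives the claim at step $k+1$.

The argument of [10] tacitly excludes this situation, since its error quotient has $\|\bar s_k\|$ in the denominator.

**Example 4.3 (the convention (2.1)).** Let $n=m=2$, let $P_i$ project onto the $i$th coordinate, and let $f_i(x)=\frac12\|P_ix\|^2$. Take $B_0^{(1)}=B_0^{(2)}=I$, which violates (2.1). Every residual $r$ vanishes, so $B_k=2I$, $q_k=2$ and $d_k=-x_k$. For small $x_0\neq0$, rule (3.3) gives $\beta_k=1/2$, and this trial is accepted. Hence $x_{k+1}=x_k/2$.

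## 5. Final Remarks

The proof rests on the two estimates (2.3) and (3.6), which are combined once, in Lemma 3.3. It needs no averaging, no extraction of subsequences and no preliminary rate of convergence. Lemma 3.3 precedes global convergence and holds for any positive step lengths satisfying (3.2).

The exponent $1/4$ in Step 2 plays no role. Theorem 3.1 holds with any nonnegative sequence in place of $\lambda k^{1/4}$, and Theorem 3.2 needs only that this sequence tend to infinity. Taking $m=1$ and $P_1=I$ gives the same results for the unpartitioned method.

As in [10], solvability of the system in Step 1 is a hypothesis. Remark 3.2 shows that damping is compatible with the proof, but we have not addressed how to choose the damping factors for a general sparsity pattern.
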